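# Nonlinear Axiomatic Attribution with Convex Losses: Efficiency and Sharp Ranking Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu, Yu and Low (2026) attribute contributions to players by approximating a utility function with an additive one in the $p$-norm. For $1<p\le\infty$, they prove that this retains the standard axioms other than linearity and efficiency, and that it is linear only for $p=2$. They conjecture the same linearity criterion for their weighted variant. We prove the conjecture as part of a stronger theorem. Their axioms hold for every convex loss and every $p\in[1,\infty]$, under the weights of any Beta Shapley or weighted Banzhaf value. Under the Shapley weights, efficiency holds as well. Conversely, no other method based on separable regular losses satisfies the axioms, even if each coalition may have its own loss. We also determine what nonlinearity gains under the inclusion AUC metric. Relative to the distance of a game from additivity, the worst-case regret of the $p$-norm methods is $\Theta(1+\sqrt{n/p})$, whereas that of every linear method is $\Omega(\sqrt n)$.

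## 1 Introduction

The Shapley value (Shapley, 1953) divides the utility of a cooperative game $U\colon 2^{[n]}\to\mathbb R$ among its $n$ players, and is a standard tool in feature and data attribution. Without its efficiency axiom one obtains the semi-values (Dubey et al., 1981), such as Beta Shapley values (Kwon and Zou, 2022) and weighted Banzhaf values (Marichal and Mathonet, 2011). These linear methods are closely tied to least-squares approximation of $U$ by additive games (Charnes et al., 1988; Ruiz et al., 1998; Li and Yu, 2024). In particular, Tsai et al. (2023) characterize least-squares weights by the symmetry and dummy axioms, and single out the Shapley weights by adding efficiency. We claim no novelty for the squared loss.

However, linear methods can rank players badly (Li et al., 2026a,b). Nonlinear solutions that minimize convex functions of the coalitions' excesses go back to Charnes and Kortanek (1970). The work closest to ours is Li et al. (2026a). Its main theorem states that unweighted $p$-norm approximation with $1<p\le\infty$ satisfies consistency, equal treatment, monotonicity and translation invariance, and that for $n\ge3$ it is linear only when $p=2$. For $1<p<\infty$, that paper extends the four axioms to the weights $\omega^{|S|}(1-\omega)^{n-|S|}$, but leaves the linearity criterion as a conjecture. Its $1$-norm method is inconsistent. Its $p$-norm methods are not efficient, although it shows that the egalitarian least core satisfies efficiency together with the four axioms. Its evidence that nonlinearity improves rankings is experimental.

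**Our contributions.** We first strengthen that main theorem.

- The four axioms hold for every convex loss and every $p\in[1,\infty]$, under the weights of any Beta Shapley or weighted Banzhaf value. The Shapley weights add efficiency, so linearity is the only axiom lost (Theorem 4.2).
- Among regular losses, only the quadratic ones give a linear method. This proves the conjecture (Theorem 4.2).
- For separable objectives with regular losses, consistency and equal treatment force the method to be one of these (Theorem 4.3).

We then quantify the difference between linear and nonlinear methods.

- Every linear method has worst-case regret ratio $\Omega(\sqrt n)$ under the inclusion AUC metric (Theorem 4.1).
- The ratio of the $p$-norm methods, including those of Li et al. (2026a), is $\Theta(1+\sqrt{n/p})$, uniformly in $n$ and $p$ (Theorem 4.4).

## 2 Background

### 2.1 Notation

For $n\ge2$, let $\mathcal G_n$ be the space of games $U\colon2^{[n]}\to\mathbb R$. An attribution method $\phi$ assigns a vector $\phi(U)\in\mathbb R^n$ to each $U\in\mathcal G_n$, for every $n$. A game is *additive* if it has the form
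$$A(S;\mathbf x,b)=b+\sum_{i\in S}x_i .$$
We write $[\![\cdot]\!]$ for an indicator, $e_S(T)=[\![T=S]\!]$, and $\Delta_iU(S)=U(S\cup i)-U(S)$ for $i\notin S$. The *lift* of $U\in\mathcal G_n$ is the game $T\mapsto U(T\cap[n])$ in $\mathcal G_{n+1}$.

### 2.2 Axioms in Cooperative Game Theory

We use the same axioms as Li et al. (2026a).

- **Linearity:** $\phi$ is linear on each $\mathcal G_n$.
- **Consistency:** if $U\in\mathcal G_n$ and $U'(T)=U(T\cap[n])+c[\![n+1\in T]\!]$, then $\phi(U')=(\phi(U),c)$.
- **Equal Treatment:** if $U(S\cup i)=U(S\cup j)$ for all $S\subseteq[n]\setminus\{i,j\}$, then $\phi_i(U)=\phi_j(U)$.
- **Monotonicity:** $\Delta_iU\ge0$ implies $\phi_i(U)\ge0$, and $\Delta_iU\le0$ implies $\phi_i(U)\le0$.
- **Efficiency:** $\sum_i\phi_i(U)=U([n])-U(\emptyset)$.
- **Translation Invariance:** adding a constant to $U$ does not change $\phi(U)$.

### 2.3 Semi-Values

The semi-value of a probability measure $\mu$ on $[0,1]$ is
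$$\phi^\mu_i(U)=\sum_{S\not\ni i}\Delta_iU(S)\int t^{|S|}(1-t)^{n-1-|S|}\,d\mu(t).$$
Let $\mathcal P$ consist of the point masses $\delta_\omega$ with $0<\omega<1$, and the measures $\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$ and density proportional to $t^{\beta-1}(1-t)^{\alpha-1}$. These give the weighted Banzhaf and Beta Shapley values. The uniform measure gives the Shapley value.

For $\mu\in\mathcal P$, $n\ge1$ and $0\le k\le n$, put
$$w_{n,k}=\int t^{k-1}(1-t)^{n-k-1}\,d\mu(t)\in(0,\infty].$$
Call $S\subseteq[n]$ *pinned* if $w_{n,|S|}=\infty$. Thus $\emptyset$ is pinned exactly when $\beta=1$, the set $[n]$ is pinned exactly when $\alpha=1$, and no other set is pinned. For $\delta_\omega$, nothing is pinned.

Define
$$a_n(k)=\omega\ \text{ for }\delta_\omega,\qquad a_n(k)=\frac{k+\beta-1}{n+\alpha+\beta-2}\ \text{ for }\mathrm{Beta}(\alpha,\beta).$$
Whenever $w_{n,k}<\infty$, we have the Pólya urn recursion
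$$w_{n+1,k+1}=a_n(k)\,w_{n,k},\qquad w_{n+1,k}=(1-a_n(k))\,w_{n,k}.\tag{1}$$
Note that $a_n$ is affine in $k$. Also, $a_n(0)=0$ exactly when $\emptyset$ is pinned, and $a_n(n)=1$ exactly when $[n]$ is pinned.

## 3 Motivations

### 3.1 Additive Approximation with Convex Losses

A *loss* is a convex function $\ell\colon\mathbb R\to\mathbb R$ with $\ell(0)=0<\ell(r)$ for $r\ne0$. It is *regular* if it is differentiable and $\ell'$ is a strictly increasing bijection of $\mathbb R$. For example, $|r|^p$ is regular for $1<p<\infty$. Losses need not be even.

Fix $\mu\in\mathcal P$. A *residual* of $U$ is a game $R=U-A(\cdot;\mathbf x,b)$ that vanishes on the pinned sets. Put
$$L(R)=\sum_{S\text{ unpinned}}w_{n,|S|}\,\ell(R(S)),\qquad Q(R)=\sum_{S\text{ unpinned}}w_{n,|S|}\,R(S)^2.\tag{2}$$
Among the residuals minimizing $L$, *select* the one minimizing $Q$, and let $\phi^{\ell,\mu}(U)$ be its vector $\mathbf x$. This is well defined because the residuals form a nonempty affine space, on which $L$ is convex and coercive and $Q$ is strictly convex.

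We write $\phi^{p,\mu}$ when $\ell(r)=|r|^p$, and define $\phi^{\infty,\mu}$ by taking $L(R)=\|R\|_\infty$. For $1<p<\infty$, the method $\phi^{p,\delta_\omega}$ is the weighted method of Li et al. (2026a), and $\omega=1/2$ is their unweighted method. For $p\in\{1,\infty\}$, they break ties by the norm of $\mathbf x$. Breaking ties by the residual instead is what repairs the case $p=1$.

The next lemma explains why the weights (1) work with all losses at once. Its proof is a mean-preserving contraction in the sense of Rothschild and Stiglitz (1970).

**Lemma 3.1.** *If $\phi$ is $\phi^{\ell,\mu}$ or $\phi^{\infty,\mu}$, then*
$$\min_{S\not\ni i}\Delta_iU(S)\le\phi_i(U)\le\max_{S\not\ni i}\Delta_iU(S).$$

*Proof.* Let $R$ be the selected residual. If the claim fails, there is $d\neq0$ such that $\theta_S=d/\Delta_iR(S)\in(0,1]$ for every $S\not\ni i$. The game
$$H(T)=[\![i\in T]\!]-a_{n-1}(|T\setminus i|)$$
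is additive and vanishes on the pinned sets. Hence $R'=R-dH$ is a different residual of $U$.

For $S\not\ni i$, put $a=a_{n-1}(|S|)$ and $m=(1-a)R(S)+aR(S\cup i)$. Then
$$\big(R'(S),R'(S\cup i)\big)=(1-\theta_S)\big(R(S),R(S\cup i)\big)+\theta_S(m,m).$$
Replacing both values by $m$ does not increase the contribution of this pair to either sum in (2). If neither set is pinned, this follows from (1) and Jensen's inequality. If one is pinned, then $m=0$. Also, $|m|\le\|R\|_\infty$. By convexity, $L(R')\le L(R)$ and $Q(R')\le Q(R)$, contradicting the uniqueness of $R$. ∎

### 3.2 Evaluating Player Rankings

The inclusion AUC of a permutation $\pi$ is
$$\mathrm{AUC}(\pi;U)=\sum_{k=1}^nU(\{\pi(1),\dots,\pi(k)\}).$$
Let $\pi_{\mathbf x}$ sort $\mathbf x$ in decreasing order, with ties broken by index. Define
$$\mathrm{Reg}(\phi;U)=\frac1n\Big[\max_\pi\mathrm{AUC}(\pi;U)-\mathrm{AUC}(\pi_{\phi(U)};U)\Big],\qquad \varepsilon(U)=\min_{A\text{ additive}}\|U-A\|_\infty .$$
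The *regret ratio* $\rho_n(\phi)$ is the least $\rho$ such that $\mathrm{Reg}(\phi;U)\le\rho\,\varepsilon(U)$ for all $U\in\mathcal G_n$, or $\infty$ if there is none. Write $\mathrm{gap}(U)=\max_\pi\mathrm{AUC}(\pi;U)-\min_\pi\mathrm{AUC}(\pi;U)$.

**Lemma 3.2.** *Let $\phi$ be any attribution method.*

*(a) If $R=U-A(\cdot;\phi(U),b)$, then $\mathrm{Reg}(\phi;U)\le\max R-\min R$.*

*(b) If $\rho_n(\phi)<\infty$ and both $\phi(U)$ and $\phi(-U)$ are constant vectors, then $\mathrm{gap}(U)\le2n\rho_n(\phi)\varepsilon(U)$.*

*(c) If moreover $U=A(\cdot;\mathbf y,0)-N$ with $\sum_iy_i=0$ and $\|N\|_\infty\le1$, then $\rho_n(\phi)\ge\|\mathbf y\|_1/4-1$.*

*Proof.* By the rearrangement inequality, $\pi_{\mathbf x}$ maximizes the AUC of $A(\cdot;\mathbf x,b)$, as observed by Li et al. (2026a). This gives (a). In (b), the games $U$ and $-U$ receive the same ranking, so their regrets sum to $\mathrm{gap}(U)/n$. For (c),
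$$\mathrm{gap}(A(\cdot;\mathbf y,0))=\frac12\sum_{i,j}|y_i-y_j|\ge\frac n2\|\mathbf y\|_1.$$
Thus $\mathrm{gap}(U)\ge n\|\mathbf y\|_1/2-2n$, while $\varepsilon(U)\le1$. Now apply (b). ∎

## 4 Main Results

All proofs for this section are in Appendix A.

### 4.1 How Unreliable Are Linear Methods

**Theorem 4.1.** *Every linear map $\phi\colon\mathcal G_n\to\mathbb R^n$ satisfies*
$$\rho_n(\phi)\ge\frac{n-1}{\sqrt{8n}}-1.$$

Li et al. (2026a, Theorem 4.1) show that the optimal ranking can be changed without changing the Shapley value. Li et al. (2026b) prove an indistinguishability result for arbitrary linear methods. Theorem 4.1 measures the resulting loss of AUC against the distance from additivity, and assumes no axiom besides linearity. Its proof adapts the classical lower bounds for projection constants (see Grünbaum, 1960).

### 4.2 Nonlinear Attribution Methods

**Theorem 4.2.** *Let $\mu\in\mathcal P$.*

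*(i) For every loss $\ell$, the method $\phi^{\ell,\mu}$ satisfies consistency, equal treatment, monotonicity and translation invariance. So does $\phi^{\infty,\mu}$. If $\mu$ is uniform, all these methods are also efficient.*

*(ii) If $\ell$ is regular and $n\ge3$, then $\phi^{\ell,\mu}$ is linear on $\mathcal G_n$ if and only if $\ell(r)=cr^2$ for some $c>0$. In that case it equals $\phi^\mu$.*

*(iii) The method $\phi^{\infty,\mu}$ is nonlinear on $\mathcal G_n$ for every $n\ge3$, and $\phi^{1,\mu}$ is nonlinear on $\mathcal G_n$ for all sufficiently large $n$.*

*In particular, for $p\in[1,\infty]$, the method $\phi^{p,\mu}$ satisfies the linearity axiom if and only if $p=2$.*

Part (ii), with $\ell(r)=|r|^p$ and $\mu=\delta_\omega$, is the conjecture of Li et al. (2026a). For uniform $\mu$ and $1<p<\infty$, the theorem says that the solution of
$$\min_{\mathbf x}\sum_{\emptyset\ne S\ne[n]}\frac{\big|U(S)-U(\emptyset)-\sum_{i\in S}x_i\big|^p}{\binom{n-2}{|S|-1}}\quad\text{subject to}\quad\sum_ix_i=U([n])-U(\emptyset)$$
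satisfies every axiom in Section 2.2, except for linearity when $p\ne2$.

### 4.3 Which Objectives Satisfy the Axioms

One might seek further methods by letting the exponent, or the whole shape of the loss, vary between coalitions. To cover this possibility, define a *separable method* as follows. Choose whether to pin the empty coalition and whether to pin the grand coalition, with the same choice for all $n$. Give each unpinned $S\subseteq[n]$ an arbitrary regular loss $\ell_{n,S}$. The method returns the vector $\mathbf x$ of the unique residual minimizing $\sum_S\ell_{n,S}(R(S))$.

**Theorem 4.3.** *A separable method satisfies consistency and equal treatment if and only if it equals $\phi^{\ell,\mu}$ for a single regular loss $\ell$ and some $\mu\in\mathcal P$. It is then efficient if and only if $\mu$ is uniform.*

Thus the axioms leave the common loss entirely free, and nothing is gained by varying it. This goes beyond the least-squares setting of Tsai et al. (2023), where the losses are proportional by assumption. The last step of our proof, which identifies the weights, is W. E. Johnson's sufficientness argument (see Zabell, 1982).

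### 4.4 How Much Does Nonlinearity Help

**Theorem 4.4.** *There is an absolute constant $c>0$, and for each $\mu\in\mathcal P$ a constant $C_\mu$, such that for all $n\ge4$ and $p\in[1,\infty]$,*
$$c\Big(1+\sqrt{n/p}\Big)\le\rho_n(\phi^{p,\mu})\le C_\mu\Big(1+\sqrt{n/p}\Big).$$

Combined with Theorem 4.1, this has three consequences for fixed $\mu$.

- A fixed exponent improves on the best linear method by at most a constant factor.
- Any sequence of exponents $p_n\to\infty$ improves on every linear method by an unbounded factor as $n\to\infty$.
- The ratio stays bounded exactly when $p_n=\Omega(n)$.

These statements include the efficient methods, so efficiency costs at most a constant factor in the regret ratio.

## 5 Conclusion

Axiomatic attribution by additive approximation requires neither a power loss nor the sacrifice of efficiency. The exponent $p$ moves the worst-case regret ratio from the order $\sqrt n$, which linear methods cannot beat, down to a constant. Our converse is limited to separable objectives with regular losses. Our regret bounds concern exact minimizers, and we make no claim about sampled approximations or empirical performance.

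## Appendix A: Missing Proofs

We use two published inequalities. Throughout, the $\sigma_i$ are independent uniform signs.

- **Khintchine's inequality** (Szarek, 1976; Haagerup, 1981). We have $\mathbb E|\sum_id_i\sigma_i|\ge\|\mathbf d\|_2/\sqrt2$, and $(\mathbb E|\sum_id_i\sigma_i|^q)^{1/q}\le\sqrt q\,\|\mathbf d\|_2$ for $q\ge2$.
- **Hoeffding's comparison** (Hoeffding, 1963, Theorem 4). For samples from a finite population, the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement.

We also need the optimality condition of a separable method. Let
$$W_n=\Big\{z\in\mathcal G_n:\ \sum_Sz_SA(S)=0\text{ for every additive }A\Big\}.$$
For unpinned $S$, put $\psi_{n,S}=\ell_{n,S}'$ and $\chi_{n,S}=\psi_{n,S}^{-1}$. For pinned $S$, put $\chi_{n,S}\equiv0$. All these functions are continuous and vanish at $0$. By convexity and Lagrange multipliers, a residual $R$ is optimal if and only if
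$$\text{some }z\in W_n\text{ satisfies }z_S=\psi_{n,S}(R(S))\text{ for all unpinned }S.\tag{3}$$
The entries of $z$ at pinned sets are the multipliers. Consequently,
$$\phi(R_z)=0\quad\text{for every }z\in W_n,\qquad\text{where }R_z(S)=\chi_{n,S}(z_S).\tag{4}$$

### Proof of Theorem 4.1

Assume $\rho_n(\phi)<\infty$. Let $V=\{\mathbf y\in\mathbb R^n:\sum_iy_i=0\}$, and let $\bar\phi$ be $\phi$ followed by the orthogonal projection onto $V$.

The map $F\colon V\to V$ given by $F\mathbf y=\bar\phi(A(\cdot;\mathbf y,0))$ is invertible. Indeed, a nonzero vector in its kernel would give a game with $\varepsilon=0$ and positive gap, contradicting Lemma 3.2(b).

Put $P=F^{-1}\bar\phi$ and $\mathbf v_S=Pe_S\in V$, and let $\mathbf 1_S\in\mathbb R^n$ be the indicator vector of $S$. Then $\mathbf y=\sum_S\langle\mathbf y,\mathbf 1_S\rangle\mathbf v_S$ for all $\mathbf y\in V$. Taking traces gives
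$$n-1=\sum_S\big\langle\mathbf v_S,\mathbf 1_S-\tfrac12\mathbf 1_{[n]}\big\rangle\le\frac{\sqrt n}2\sum_S\|\mathbf v_S\|_2 .$$
By Khintchine's inequality, some sign vector $\boldsymbol\sigma$ satisfies $\sum_S|\langle\boldsymbol\sigma,\mathbf v_S\rangle|\ge\sqrt2(n-1)/\sqrt n$.

Set $N(S)=\operatorname{sign}\langle\boldsymbol\sigma,\mathbf v_S\rangle$ and $\mathbf y=PN$. Then
$$\|\mathbf y\|_1\ge\langle\boldsymbol\sigma,\mathbf y\rangle\ge\sqrt2(n-1)/\sqrt n.$$
The game $U=A(\cdot;\mathbf y,0)-N$ has $\bar\phi(\pm U)=0$, so Lemma 3.2(c) gives the bound. ∎

### Proof of Theorem 4.2

**Monotonicity.** This follows from Lemma 3.1.

**Translation invariance.** Adding any additive game to $U$ leaves its set of residuals, and hence its selected residual, unchanged. A constant therefore changes only $b$.

**Equal treatment.** Permuting players preserves $L$, $Q$ and the pinned sets. By uniqueness, the selected residual commutes with permutations. Apply this to the transposition of $i$ and $j$.

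**Consistency.** Let $U'$ be as in the axiom. Lemma 3.1 gives $\phi_{n+1}(U')=c$. The residuals of $U'$ with $x_{n+1}=c$ are exactly the lifts of the residuals of $U$. Lifting preserves $L$ and $Q$, because $w_{n+1,k}+w_{n+1,k+1}=w_{n,k}$ and residuals vanish on pinned sets. So the selected residual of $U'$ is the lift of that of $U$.

**Efficiency.** For uniform $\mu$, both $\emptyset$ and $[n]$ are pinned. This proves (i).

**The squared loss gives $\phi^\mu$.** The coefficient of $U(T)$ in $\phi_i^\mu(U)$ is $w_{n+1,|T|}$ if $i\in T$, and $-w_{n+1,|T|+1}$ otherwise. By (1), every residual therefore satisfies
$$\phi_i^\mu(R)=\sum_{T\text{ unpinned}}w_{n,|T|}\big([\![i\in T]\!]-a_n(|T|)\big)R(T).$$
The game in parentheses is additive and vanishes on the pinned sets, so the sum is zero at the least-squares residual. Hence $\phi^\mu(U)=\phi^\mu(A(\cdot;\mathbf x,b))=\mathbf x$.

**No other regular loss gives a linear method.** By consistency, linearity on $\mathcal G_n$ for some $n\ge3$ implies linearity on $\mathcal G_3$. By equal treatment, the linear functional $\phi_1-\phi_2$ on $\mathcal G_3$ then has the form
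$$\lambda\,[U(\{1\})-U(\{2\})]+\lambda'\,[U(\{1,3\})-U(\{2,3\})].$$
Evaluating it on the additive game $[\![1\in S]\!]$ gives $\lambda+\lambda'=1$.

For $u,v\in\mathbb R$, define $z$ by
$$z_\emptyset=-v,\quad z_1=u+v,\quad z_2=v,\quad z_3=-u,\quad z_{12}=-u-v,\quad z_{23}=u,\quad z_{13}=z_{123}=0 .$$
These entries sum to zero, and so do the entries at the sets containing any given player. Thus $z\in W_3$. With $\chi_k=(w_{3,k}\ell')^{-1}$ for $k=1,2$, equation (4) gives
$$\lambda\,[\chi_1(u+v)-\chi_1(v)]=\lambda'\chi_2(u).$$
Here $\lambda\ne0$, since otherwise $\lambda'=1$ and $\chi_2\equiv0$. Comparing with the case $v=0$ gives $\chi_1(u+v)=\chi_1(u)+\chi_1(v)$. By continuity, $\chi_1$ is linear, so $\ell$ is quadratic. This proves (ii).

**The method $\phi^{\infty,\mu}$ is nonlinear.** It again suffices to take $n=3$. Let
$$z=2e_\emptyset-e_{\{1\}}-e_{\{2\}}-e_{\{3\}}+e_{[3]}\in W_3.$$
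Let $U$ vanish on the pinned sets, equal $\operatorname{sign}z_S$ on the rest of the support of $z$, and take arbitrary values in $[-1,1]$ on the sets of size two.

Since $U$ is one of its own residuals, its selected additive fit $A$ satisfies $\|U-A\|_\infty\le1$. Also, $A$ vanishes on the pinned sets. Hence $z_SA(S)\ge0$ for all $S$. These terms sum to zero, so $A$ vanishes on $\emptyset$ and the singletons. Therefore $\phi(U)=0$.

If $\phi$ were linear, subtracting two such games would give $\phi(e_S)=0$ for $|S|=2$. Complementing the sets in $z$ gives the same for $|S|=1$. But these $e_S$ span a space containing the additive game $[\![1\in S]\!]-[\![2\in S]\!]$, whose attribution is nonzero.

**The method $\phi^{1,\mu}$ is nonlinear.** By the same spanning argument, it suffices to show that $\phi(e_S)=0$ for all $S\ne\emptyset,[n]$ when $n$ is large. We show that every additive $A$ satisfies
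$$\sum_{T\ne S,\ T\text{ unpinned}}w_{n,|T|}|A(T)|\ge\tfrac98\,w_{n,|S|}|A(S)|.\tag{5}$$
By the triangle inequality, (5) gives $L(e_S-A)>L(e_S)$ for every nonzero additive $A$ vanishing on the pinned sets, as required. Complementing sets corresponds to reflecting $\mu$, which preserves $\mathcal P$. So we may assume $|S|\le n/2$.

Suppose $|S|\ge2$ and $n\ge8$. For distinct $i,i'\in S$ and distinct $j,j'\notin S$,
$$A(S)=A\big((S\setminus i)\cup j\big)+A\big((S\setminus i')\cup j'\big)-A\big((S\setminus\{i,i'\})\cup\{j,j'\}\big).$$
Two disjoint choices of $\{j,j'\}$ involve six distinct sets of size $|S|$ on the right. This proves (5) with the factor $2$.

Suppose $S=\{i\}$. Let $\bar A_k$ be the mean of $A$ over the sets of size $k+1$ containing $i$, and let $M_k=\binom{n-1}kw_{n,k+1}$ be their total weight. For fixed $k\ge1$, as $n\to\infty$, the ratio
$$\frac{M_k}{M_{k-1}}=\frac{n-k}k\cdot\frac{a_{n-1}(k)}{1-a_{n-1}(k)}$$
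tends to $(k+\beta-1)/k\ge1$ for a Beta measure, and to $\infty$ for a point mass. So for large $n$ we have $M_k\ge\frac34M_0$ for all $k\le10$.

Since $\bar A_k$ is affine in $k$, we have $A(S)=2\bar A_k-\bar A_{2k}$, and thus $|\bar A_k|+|\bar A_{2k}|\ge|A(S)|/2$. Summing over $k=1,3,5$ bounds the left side of (5) below by $\frac34\cdot\frac32M_0|A(S)|$. This proves (iii). ∎

### Proof of Theorem 4.3

Sufficiency follows from Theorem 4.2. For necessity, let $\phi$ be a separable method satisfying consistency and equal treatment.

**The losses depend only on size.** Fix $i\ne j$, a set $S\subseteq[n]\setminus\{i,j\}$ and $r\in\mathbb R$. Put
$$z_{S\cup i}=\psi_{n,S\cup i}(r),\qquad z_{S\cup j}=\psi_{n,S\cup j}(r),\qquad z_S=z_{S\cup\{i,j\}}=-\tfrac12(z_{S\cup i}+z_{S\cup j}),$$
with zeros elsewhere. The game $U(T)=\chi_{n,T}(z_T)$ is symmetric in $i$ and $j$.

The vector $z$ is orthogonal to every additive game with $x_i=x_j$. So the zero fit to $U$ is optimal among feasible fits with $x_i=x_j$. By equal treatment, it is optimal among all feasible fits. Differentiating in the feasible direction $[\![i\in T]\!]-[\![j\in T]\!]$ gives $z_{S\cup i}=z_{S\cup j}$. As $r$ was arbitrary, we may write $\psi_{n,|S|}$ and $\chi_{n,|S|}$.

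**Lifts remain optimal.** From now on let $n\ge5$. Call $z\in W_n$ *flat* if its support lies in a half-cube $\{S:j\in S\}$ or $\{S:j\notin S\}$. For flat $z$, let $\tilde R$ be the lift of $R_z$. By (4) and consistency, $\phi(\tilde R)=0$. So the optimal residual of $\tilde R$ is $\tilde R-b$ for a constant $b$.

If some set is pinned, feasibility forces $b=0$. Otherwise, test (3) against the indicator of the opposite half-cube in $2^{[n+1]}$, on which $\tilde R=0$. This gives $\sum_T\psi_{n+1,|T|}(-b)=0$, summed over that half-cube. Every term has the sign of $-b$, so again $b=0$.

**Losses at consecutive $n$ are proportional.** Test (3) for $\tilde R$ against $[\![1\in T]\!]-[\![n+1\in T]\!]$, which vanishes at $\emptyset$ and $[n+1]$. For every flat $z$ we obtain
$$\sum_{S\subseteq[n]}f_S(z_S)=0,\qquad f_S=\begin{cases}\psi_{n+1,|S|}\circ\chi_{n,|S|},&1\in S,\\-\psi_{n+1,|S|+1}\circ\chi_{n,|S|},&1\notin S.\end{cases}\tag{6}$$

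Let $q_S^{ij}=e_S-e_{S\triangle i}-e_{S\triangle j}+e_{S\triangle\{i,j\}}$, which is a flat element of $W_n$. The vector $uq_S^{12}+vq_S^{34}$ is also flat, because the membership of player $5$ is constant on its support. The supports of $q_S^{12}$ and $q_S^{34}$ meet only at $S$. Subtracting (6) for the two summands from (6) for their sum gives $f_S(u+v)=f_S(u)+f_S(v)$. By continuity, $f_S(u)=c(S)u$.

By (6), the game $c$ is orthogonal to every $q_S^{ij}$, so it is additive. It is invariant under permutations fixing player $1$, and $c(\{1\})>0>c(\{2\})$. Hence
$$c(S)=\lambda_n\big([\![1\in S]\!]-\hat a_n(|S|)\big),\qquad\lambda_n>0,\quad\hat a_n(k)=u_n+v_nk .$$
Rescaling the objectives for $6,7,\dots$ players in turn does not change $\phi$, so we may assume that all $\lambda_n=1$. Then, for every unpinned size $k$,
$$\psi_{n+1,k}=(1-\hat a_n(k))\psi_{n,k}\ \ (k\ge1),\qquad\psi_{n+1,k+1}=\hat a_n(k)\psi_{n,k}\ \ (k\le n-1).\tag{7}$$
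The signs of the $f_S$ also show that:

- $0<\hat a_n(k)<1$ for $0<k<n$;
- $\hat a_n(0)\ge0$, with equality exactly when $\emptyset$ is pinned;
- $\hat a_n(n)\le1$, with equality exactly when $[n]$ is pinned.

**The weights come from $\mathcal P$.** For $0<k<n$, computing $\psi_{n+2,k+1}$ from (7) in two ways gives
$$\hat a_n(k)\big(1-\hat a_{n+1}(k+1)\big)=\big(1-\hat a_n(k)\big)\hat a_{n+1}(k).$$
Equivalently, $\hat a_{n+1}(k)=(1-v_{n+1})\hat a_n(k)$. Thus $1-v_{n+1}>0$ and $(u_{n+1},v_{n+1})=(1-v_{n+1})(u_n,v_n)$.

If $v_5=0$, all $\hat a_n$ equal one constant $\omega\in(0,1)$. Otherwise $1/v_{n+1}=1/v_n+1$ and $u_n/v_n$ is constant. In that case
$$\hat a_n(k)=\frac{k+\beta-1}{n+\alpha+\beta-2}$$
for some real $\alpha,\beta$, and the sign conditions for large $n$ give $\alpha,\beta\ge1$.

In both cases $\hat a_n=a_n$ for some $\mu\in\mathcal P$ with the same pinned sets as $\phi$. The relations (7) connect all unpinned pairs $(n,k)$ with $n\ge5$. Comparing them with (1) shows that $\psi_{n,k}/w_{n,k}$ is one function, the derivative of a regular loss $\ell$. Therefore $\phi=\phi^{\ell,\mu}$ for $n\ge5$. Both methods are consistent, so they also agree for smaller $n$.

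**Efficiency.** If $\emptyset$ is unpinned, take $z=q_\emptyset^{12}\in W_3$. Then $\phi(R_z)=0$, but $R_z(\emptyset)\ne0=R_z([3])$. If the grand coalition is unpinned, use $q_{[3]}^{12}$ instead. So efficiency requires both sets to be pinned, which means that $\mu$ is uniform. ∎

### Proof of Theorem 4.4

**Upper bound: reduction.** Here $C$ denotes constants depending only on $\mu$. Additive games have zero regret. Since $\phi^{p,\mu}$ is homogeneous, we may assume $\varepsilon(U)=1/2$.

Subtract from $U$ a best uniform additive approximation. Then subtract the affine function of $|S|$ that matches the remainder at $\emptyset$ and $[n]$. This gives a residual $N$ with $\|N\|_\infty\le1$.

If $p=\infty$, the selected residual has norm at most $1$, and Lemma 3.2(a) gives $\rho_n\le4$.

Let $p<\infty$. The selected residual is $N-D$, where $D=A(\cdot;\mathbf d,b)$ vanishes on the pinned sets. By Lemma 3.2(a),
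$$\mathrm{Reg}(\phi^{p,\mu};U)\le2+\|\mathbf d\|_1.\tag{8}$$
Let $\mathbb E_t$ denote expectation over a set containing each player independently with probability $t$, and put $d\nu=d\mu/(t(1-t))$. For $f\ge0$ vanishing on the pinned sets,
$$\sum_{S\text{ unpinned}}w_{n,|S|}f(S)=\int\mathbb E_tf\,d\nu.$$
Define $\Lambda=(\int\mathbb E_t|D|^p\,d\nu)^{1/p}$. Let $I=\{\omega\}$ for a point mass and $I=[1/3,2/3]$ for a Beta measure, so that $0<\nu(I)<\infty$.

**Upper bound: $\Lambda$ controls $\|\mathbf d\|_1$.** Put $Z=\sum_id_i\sigma_i$. The difference of two independent copies of $D$ has the law of $\sum_id_i\sigma_i\eta_i$, where the $\eta_i$ are independent Bernoulli variables with mean $2t(1-t)$. The triangle inequality and Jensen's inequality over the $\eta_i$ give, for every $q\ge1$,
$$(\mathbb E_t|D|^q)^{1/q}\ge t(1-t)\,(\mathbb E|Z|^q)^{1/q}.\tag{9}$$

We use the block argument of Montgomery-Smith (1990). Split $[n]$ into at most $p$ blocks of size at most $\lceil n/\lfloor p\rfloor\rceil\le1+2n/p$, and let $Z_j$ be the block sums of $Z$. Conditionally on all $|Z_j|$, every $Z_j$ is nonnegative with joint probability at least $2^{-p}$. By Jensen, Khintchine and Cauchy–Schwarz,
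$$(\mathbb E|Z|^p)^{1/p}\ge\frac12\sum_j\mathbb E|Z_j|\ge\frac{\|\mathbf d\|_1}{2\sqrt{2(1+2n/p)}} .$$
Taking $q=p$ in (9) and integrating its $p$-th power over $I$ gives
$$\|\mathbf d\|_1\le C\Lambda\sqrt{1+n/p}.\tag{10}$$

**Upper bound: $\Lambda$ is bounded.** We first show that
$$\int\mathbb E_t|D|^{1/2}\,d\nu\le C\Lambda^{1/2}.\tag{11}$$
For a point mass, this is Jensen's inequality. For a Beta measure, put $K=|D(\emptyset)|+|D([n])|+\|\mathbf d\|_2$. We have
$$\mathbb E_tD=(1-t)D(\emptyset)+tD([n]),\qquad\mathbb E_tD^2=(\mathbb E_tD)^2+t(1-t)\|\mathbf d\|_2^2 .$$
The integral $\int_I|\mathbb E_tD|\,d\nu$ is a fixed norm of $(D(\emptyset),D([n]))\in\mathbb R^2$. Also, (9) and Khintchine give $\mathbb E_t|D|\ge t(1-t)\|\mathbf d\|_2/\sqrt2$. Together with Hölder's inequality, these yield
$$K\le C\int_I\mathbb E_t|D|\,d\nu\le C\Lambda.$$
Since $D$ vanishes on the pinned sets,
$$\mathbb E_tD^2\le K^2\,t^{[\![\beta=1]\!]}(1-t)^{[\![\alpha=1]\!]}.$$
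The density of $\nu$ is proportional to $t^{\beta-2}(1-t)^{\alpha-2}$, so $\int(\mathbb E_tD^2)^{1/4}\,d\nu\le CK^{1/2}$. By Jensen's inequality, this proves (11).

Next, for $|s|\le1$ and $r\in\mathbb R$,
$$|s-r|^p-|s|^p\ge(|r|/3)^p-2\sqrt{p|r|}.\tag{12}$$
Indeed, if $|r|\le3$, the left side is at least $-\min(1,p|r|)\ge-\sqrt{p|r|}$, and $(|r|/3)^p\le\sqrt{p|r|}$. If $|r|>3$, then $|s-r|\ge|r|/3$ and $|s|^p\le1$.

Optimality gives $L(N-D)\le L(N)$. Summing (12) with the weights $w_{n,|S|}$ and using (11), we obtain $3^{-p}\Lambda^p\le C\sqrt p\,\Lambda^{1/2}$. Hence
$$\Lambda\le(C3^p\sqrt p)^{1/(p-1/2)},$$
which is bounded uniformly over $p\ge1$. With (8) and (10), this proves the upper bound.

**Lower bound: the constant term.** Let $U$ be the indicator of the nonempty intervals of the cycle $1,2,\dots,n$. By cyclic symmetry, $\phi^{p,\mu}(\pm U)$ are constant vectors.

Every prefix of the identity order is an interval. In the order $1,3,5,6,\dots,n,2,4$ (which is $1,3,2,4$ for $n=4$), no prefix of length $2,\dots,n-2$ is an interval. Thus $\mathrm{gap}(U)\ge n-3$ and $\varepsilon(U)\le1/2$. Lemma 3.2(b) gives $\rho_n\ge1-3/n\ge1/4$. This settles $p=\infty$.

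**Lower bound: the square-root term.** Let $p<\infty$ and $m=2\lfloor n/2\rfloor$. On $m$ players, let $Y$ be the additive game with zero bias, coefficient $1$ on one half of the players, and coefficient $-1$ on the other half. Put $N=\operatorname{sign}Y$.

Permutations within the halves preserve $N$, and exchanging the halves negates it. The selected fit commutes with permutations and with negation, so the fit to $N$ equals $\gamma Y$ for some $\gamma$. Every multiple of $Y$ is feasible. Hence $\gamma$ minimizes
$$\sum_{Y(S)\ne0}w_{m,|S|}\,\big|1-\gamma|Y(S)|\big|^p,\tag{13}$$
and in particular $\gamma\ge0$. Both games $\pm(\gamma Y-N)$ have attribution zero. After lifting them if $n$ is odd, Lemma 3.2(c) gives
$$\rho_n\ge\gamma m/4-1.\tag{14}$$

Let $-p\,g(u)$ be the right derivative of $|1-u|^p$. Then $g(u)\ge2^{1-p}$ on $[0,1/2]$, $g(u)\ge0$ on $(1/2,1)$, and $g(u)\ge-u^p$ on $[1,\infty)$. In all three ranges,
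$$g(u)\ge2^{1-p}\big(1-2(2u)^p\big).$$
The right derivative of (13) is nonnegative at its minimizer. Therefore, with sums as in (13),
$$\sum w_{m,|S|}|Y(S)|\le2(2\gamma)^p\sum w_{m,|S|}|Y(S)|^{p+1}.\tag{15}$$

We compare these sums one size at a time. Let $S$ be uniform among the sets of size $k$, where $0<k<m$, and put $s=\min(k,m-k)$. Then $\mathbb EY^2=k(m-k)/(m-1)\ge s/2$. Since $Y([m]\setminus S)=-Y(S)$, Hoeffding's comparison and Khintchine's inequality give $\mathbb E|Y|^q\le(qs)^{q/2}$ for $q\ge2$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt s}{12}.$$
As $(p+1)s\le pm$, it follows that
$$\mathbb E|Y|^{p+1}\le12\sqrt{p+1}\,(pm)^{p/2}\,\mathbb E|Y|.$$

Substituting this into (15), and using $(24\sqrt{p+1})^{1/p}\le34$, gives $\gamma\ge1/(68\sqrt{pm})$. By (14),
$$\rho_n+1\ge\frac1{272}\sqrt{m/p}.$$
Together with $\rho_n\ge1/4$ and $m\ge n/2$, this proves the lower bound. ∎
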